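\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\allowdisplaybreaks

\begin{document}

\title{Counting $t$ Distributed Clusters with Unequal Scatter Matrices from Nearly Linearly Many Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Robust cluster enumeration criteria based on the $t_\nu$ distribution fit about $r^2/2$ parameters per cluster in dimension $r$. We show that the clusters can be counted from far fewer observations. We consider $t_\nu$ mixtures with a known common $\nu>2$, mixing weights at least $\tau$, and unknown scatter matrices that need not be related to each other. The centroids are at least $\Delta>0$ apart in the metric of the pooled scatter matrix. For fixed $\nu,\tau,\Delta$ and large $r$, our algorithm finds the number of clusters from $O(r\log^2r)$ uncontaminated observations, and no method can do with $o(r)$. The run time is a polynomial in $r$ whose degree does not depend on the number of clusters. Given polynomial bounds on the eigenvalues of the pooled scatter matrix, the same sample size tolerates a fraction $1/(\sqrt r\log r)$ of independent outliers with an arbitrary distribution. A larger fraction $\alpha$, up to a small constant, is handled with $O(\alpha r^2\log^2r)$ observations. Conversely, low-degree polynomial tests need about $\alpha^2r^2$ observations, which matches both the outlier level $r^{-1/2}$ and the quadratic cost of a constant outlier fraction. The algorithm raises the robust weights of the $t$ model to imaginary powers.
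\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} based clustering takes the number of clusters as an input, and this number is rarely known. Teklehaymanot, Muma and Zoubir \cite{TMZ} estimate it by fitting mixtures of $t_\nu$ distributions \cite{PM} and maximizing a Bayesian information criterion. Schroth and Muma \cite{SM} extend the approach to other elliptical models. In both works each cluster has its own scatter matrix, so the penalty is proportional to the $r(r+3)/2$ parameters of a cluster in dimension $r$. An experiment in \cite{TMZ} shows that the criteria deteriorate as $r$ grows. The purpose of these criteria is to withstand heavy tails and outliers. This raises two questions. How many observations does a tractable method need to count such clusters? Do heavy tails and outliers have the same effect on that number?

For Gaussian clusters the known answers are discouraging, even when the unknown covariance matrices are equal. Two clusters appear to require about $r^2$ observations in polynomial time \cite{DDW}. For $K$ clusters, statistical query algorithms have complexity $r^{\Omega(K)}$ \cite{DKS}, and $r^{\Omega(\log K)}$ if the weights are equal \cite{DKKLP}. The algorithm of \cite{ABBKS} uses $r^{O(\log(1/\tau))}$ observations when the smallest weight $\tau$ is fixed and the clusters are well separated. Isotropic principal component analysis \cite{BV} runs in polynomial time, but needs small overlap on a $(K-1)$-dimensional Fisher subspace.

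Non-Gaussian clusters can be easier. Kalavasis et al.\ \cite{KKLZ} learn mixtures of translates of one known distribution whose characteristic function decays polynomially. This excludes both the $t_\nu$ distribution and unknown scatter. Invariant coordinate selection \cite{TCDO} compares two scatter functionals and recovers Fisher's subspace for elliptical mixtures with proportional scatter matrices, apart from exceptional cases. For recent methodology on high-dimensional elliptical mixtures see \cite{FZ}. We know of no published polynomial time guarantee for counting $t_\nu$ clusters with unrelated scatter matrices from $o(r^2)$ observations.

We give such a guarantee, with a sample size that is optimal up to logarithmic factors. We assume a known common $\nu>2$, a fixed lower bound on the weights, and a fixed positive separation of the centroids in the pooled metric. The clusters may overlap heavily or be arbitrarily far apart, and their scatter matrices may differ by arbitrary factors in arbitrary directions. Heavy tails thus remove the Gaussian barriers. Outliers have the opposite effect. Given polynomial bounds on the pooled scatter matrix, we tolerate a fraction $1/(\sqrt r\log r)$ of them at no cost in the order of the sample size. Polynomially above that level, no low-degree test succeeds with nearly linearly many observations.

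The main new step is a moment identity for imaginary powers of the robust weights. It separates centroids from scatter for all cluster scales at once. It is a form of Mellin deconvolution, which is known for scalar multiplicative noise \cite{BG}. We combine it with known ideas: projection onto the span of the centroids \cite{VW}, outlier filtering \cite{DKKLMS,SIFT}, fourth moment certificates \cite{KSS}, recursive preconditioning \cite{KLSU}, and a power sum argument with the Fej\'er kernel \cite{Mont}. The lower bounds use the hidden direction construction of \cite{DKS} and the low-degree method \cite{KWB,MW}. The quantity $\alpha^2r^2$ also arises in robust Gaussian covariance estimation \cite{DHPT}.

Section~\ref{sec:prob} states the problem and Section~\ref{sec:identity} derives the identity. Section~\ref{sec:alg} presents the algorithm and its guarantees. Section~\ref{sec:comp} compares them with lower bounds, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

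{\bf Notation:} $|\cdot|$ is the Euclidean norm; $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms; $\preceq$ is the positive semidefinite order; $|x|_W^2=x^\top W^{-1}x$; $\Pi_V$ and $\Pi_V^\perp$ project onto a subspace $V$ and its orthogonal complement; $\E[Y;\mathcal B]$ is the expectation of $Y$ times the indicator of $\mathcal B$; $\ii$ is the imaginary unit; iid stands for independent and identically distributed. The positive constants $C,c$ may change from line to line. They depend only on $\nu$, $\tau$ and the fixed parameters of the statement at hand.

\section{Problem Formulation}
\label{sec:prob}
A clean observation from a mixture of $K$ clusters $t_\nu(\mu_k,\Psi_k)$ in $\mathbb R^r$ is
\begin{equation}
x^\circ=\mu_k+s\,\Psi_k^{1/2}z .
\label{eq:model}
\end{equation}
The label $k$ has probability $\tau_k$, $z\sim\mathcal N(0,I)$, $\nu/s^2\sim\chi^2_\nu$, and $k,s,z$ are independent. The centroids $\mu_k$ and the positive definite scatter matrices $\Psi_k$ are unknown. The pooled scatter matrix is $W=\sum_k\tau_k\Psi_k$. We use the following assumptions, in which $\nu,\tau,\alpha,b,\Delta$ are known.
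\begin{description}
\item[$(\mathcal A.1)$] $\nu>2$, and $\tau_k\ge\tau>0$ for all $k$.
\item[$(\mathcal A.2)$] The observations $x_1,\dots,x_N$ are iid from a distribution within total variation distance $\alpha$ of the law of $x^\circ$.
\item[$(\mathcal A.3)$] $e^{-b}I\preceq W\preceq e^bI$, where $1\le b\le r$.
\item[$(\mathcal A.4)$] $|\mu_j-\mu_k|_W\ge\Delta>0$ for all $j\ne k$.
\end{description}
The goal is to find $K$, which is at most $\bar K=\lceil1/\tau\rceil$. Assumption $(\mathcal A.2)$ includes independent replacement outliers from an arbitrary distribution. Assumption $(\mathcal A.3)$ concerns only the pooled matrix. It holds with $b=O(\log r)$ under polynomial eigenvalue bounds, and it is not needed when $\alpha=0$.

\section{Imaginary Powers of the Robust Weights}
\label{sec:identity}
The weight that the expectation maximization algorithm gives to an observation is the conditional mean of the gamma variable $w=1/s^2$. The scatter estimate in \cite{TMZ} uses the first power of this weight, and the Fisher information computed there uses the second. For any complex $p$ with $\operatorname{Re}p>1-\nu/2$, Eq.~\eqref{eq:model} gives
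\begin{equation}
\boxed{\;\E\big[w^p\,x^\circ x^{\circ\top}\,\big|\,k\big]=\phi(p)\Big(\mu_k\mu_k^\top+\frac{\nu}{\nu-2+2p}\,\Psi_k\Big),\;}
\label{eq:identity}
\end{equation}
where $\phi(p)=\E w^p=(2/\nu)^p\,\Gamma(\nu/2+p)/\Gamma(\nu/2)\ne0$. Indeed, the cross terms have mean zero, and $\phi(p-1)/\phi(p)=\nu/(\nu-2+2p)$. A large $|p|$ therefore suppresses the scatter and keeps the centroid.

The variable $w$ is not observed. In high dimension $1/|x^\circ|^2$ is close to $w/\tr\Psi_k$, so using it instead multiplies cluster $k$ by $(\tr\Psi_k)^{-p}$. For real $p$ these factors can differ without bound, and one cluster then hides the others. For $p=\ii\omega$ they all have modulus one. They can still cancel at one frequency, but not at all of $2\bar K$ equally spaced frequencies. Hence a bounded number of $r\times r$ weighted moment matrices reveal the span of the centroids.

\section{Proposed Robust Cluster Enumeration Algorithm}
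\label{sec:alg}
\subsection{Guarantees}
Let $\alpha_r=1/(\sqrt r\log r)$ and
\[
n_*=\begin{cases}r\log r,&\alpha\le\alpha_r,\\ \alpha r^2\log r,&\alpha>\alpha_r.\end{cases}
\]

\begin{theorem}
\label{thm:main}
Fix $\nu>2$, $\tau,\Delta>0$ and $0<\epsilon\le1/2$. There are a constant $C$ and an algorithm with the following property. Assume $(\mathcal A.1)$--$(\mathcal A.3)$, $r\ge C$, $\alpha\le1/C$, and
\[
\boxed{\,N\ge C\,b\,n_*.\,}
\]
Then, with probability at least $1-1/r$:
\begin{enumerate}
\item[(i)] The algorithm returns a matrix $M$ with $W\preceq M\preceq(1+\epsilon)W$.
\item[(ii)] If $(\mathcal A.4)$ also holds, it returns $\hat K=K$ and estimates that, after relabeling, satisfy $|\hat\mu_k-\mu_k|_W\le\epsilon$ and $|\hat\tau_k-\tau_k|\le\epsilon$.
\end{enumerate}
It uses at most $Cr^{a}$ real arithmetic operations and eigendecompositions, where $a$ is an absolute constant.
\end{theorem}
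\begin{proof}
Each round of Algorithm~\ref{alg} turns an upper bound $M\succeq W$ into a new one that is at most $W+\epsilon M/4$. Once $M$ is close to $W$, the count becomes a problem in bounded dimension. The details are in Appendices~\ref{app:moments} and~\ref{app:main}.
\end{proof}

Part (i) assumes nothing about the centroids. The within-cluster scatter is recovered even when the observations cannot be assigned to clusters.

\begin{corollary}
\label{cor:clean}
If $\alpha=0$, Theorem~\ref{thm:main} holds without $(\mathcal A.3)$ for $N\ge Cr\log^2r$.
\end{corollary}
The proof is in Appendix~\ref{app:cor}. The assumptions and conclusions of the corollary are affine invariant.

\subsection{The Algorithm}
The moment matrices of Section~\ref{sec:identity} can be estimated only to an additive accuracy, measured in a metric that dominates $W$. Algorithm~\ref{alg} therefore improves its metric in rounds. Every step uses new observations.

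\begin{algorithm}[htb]
\caption{Robust cluster enumeration by imaginary powers}
\label{alg}
\begin{algorithmic}
\State \textit{Inputs:} the data, $\nu,\tau,\alpha,b,\Delta,\epsilon$. Set $M=e^bI$.
\For{$\lceil b+\log(2/\epsilon)\rceil$ rounds}
\State Replace each new observation $x$ by $M^{-1/2}x$.
\State \textit{Step 1:} find a subspace $V_0$ within bounded distance of all centroids (Lemma~\ref{lem:coarse}).
\State \textit{Step 2:} enlarge it, using Eq.~\eqref{eq:identity}, to a subspace $V$ that nearly contains them (Lemma~\ref{lem:fine}).
\State \textit{Step 3:} fit a mixture to the projections onto $V$ (Lemma~\ref{lem:fit}).
\State \textit{Step 4:} reduce the coordinates in $V_0$ modulo a constant and form $\hat W$ (Lemma~\ref{lem:round}).
\State Replace $M$ by $M^{1/2}(\hat W+\epsilon I/8)M^{1/2}$.
\EndFor
\State Repeat Steps 1--3 with the final $M$, and count the groups of fitted centroids.
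\end{algorithmic}
\end{algorithm}

The algorithm uses $O(bn_*)$ observations and ignores the rest. Its cost is dominated by polynomially many eigendecompositions and, if $\alpha>\alpha_r$, semidefinite programs with matrices of size $r^2\times r^2$. The search in Step 3 has a size that does not depend on $r$.

\section{Comparison with Lower Bounds}
\label{sec:comp}
Under $\mathcal H_0$ the data come from the single cluster $t_\nu(0,I)$. Under $\mathcal H_1$ a unit vector $v$ is drawn uniformly, and the data are iid from a distribution $P_v$. In our constructions each observation has a scale variable $s_n$, which we reveal to the test. A \emph{degree $D$ statistic} is a function $f$ of all $x_n$ and $s_n$ that is square integrable under $\mathcal H_0$ and is a polynomial of total degree at most $D$ in the $x_n$. Its coefficients may depend arbitrarily on the $s_n$, so it may use ideal robust weights. Let
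\[
\mathrm{Adv}_D=\sup_f\frac{|\E_1f-\E_0f|}{\sqrt{\mathrm{Var}_0f}} .
\]

\begin{theorem}
\label{thm:lower}
Fix $\nu>2$ and $\Delta\ge2$. Call a mixture \emph{admissible} if it has two equally weighted $t_\nu$ clusters and satisfies $(\mathcal A.4)$ and $e^{-b}I\preceq W\preceq I$ with $b\le C\log r$.
\begin{enumerate}
\item[(a)] There are admissible $P_v$ such that, for $N\le cr$, the two error probabilities of every test sum to at least $1/2$.
\item[(b)] If $\alpha\le1$ and $\alpha^2r\ge CD$, there are $P_v$ within total variation distance $\alpha$ of admissible mixtures such that
\[
\mathrm{Adv}_D^2\le\exp\Big(\frac{CND^2}{\alpha^2r^2}\Big)-1 .
\]
\item[(c)] For $P_v=\frac12t_\nu(0,I+\frac12vv^\top)+\frac12t_\nu(0,I-\frac12vv^\top)$ and $r\ge CD$, we have $\mathrm{Adv}_D^2\le\exp(CND^2/r^2)-1$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:lower}.

\begin{remark}
By (a), Corollary~\ref{cor:clean} is optimal among all methods up to the factor $\log^2r$. By (b), if $\alpha=r^{-1/2+\gamma}$ with $\gamma>0$, statistics of degree $r^{o(1)}$ have vanishing advantage unless $N\ge r^{1+2\gamma-o(1)}$. For fixed $\alpha>0$ they need $r^{2-o(1)}$ observations. Both statements match Theorem~\ref{thm:main} in the exponent: the first for the outlier level that a nearly linear sample tolerates, the second for the sample size.
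\end{remark}
\begin{remark}
Part (c) explains $(\mathcal A.4)$. For low-degree statistics, clusters that differ only in shape can require a quadratic sample size even without outliers.
\end{remark}

\section{Conclusion}
\label{sec:concl}
For a known common $\nu>2$, fixed minimal weight and fixed pooled separation, $t_\nu$ clusters with arbitrary scatter matrices can be counted in polynomial time from nearly linearly many observations. Given polynomial bounds on the pooled scatter matrix, this persists up to an outlier fraction of about $r^{-1/2}$.

The results have several limits. The constants are not explicit and grow quickly with $1/\tau$ and $1/\Delta$, and we report no experiments. The outliers may not depend on the rest of the sample. Parts (b) and (c) of Theorem~\ref{thm:lower} concern low-degree statistics only. For $r^{-1/2}\ll\alpha\ll1$, a gap remains between the upper bound $\alpha r^2$ and the lower bound $\alpha^2r^2$.

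\appendices

\section{Robust Estimation of Weighted Moments}
\label{app:moments}
Since $\alpha$ is only an upper bound, we may assume $\alpha\ge\alpha_r$. Couple each $x_i$ with a clean $x_i^\circ$ so that the pairs are iid and $x_i\ne x_i^\circ$ with probability at most $\alpha$. In that event the index $i$ is \emph{corrupted}. A \emph{batch} consists of $n=\lceil Cn_*\rceil\le r^3$ new observations. The abbreviation \emph{whp} means with probability at least $1-Cr^{-4}$ given the earlier batches. Whp a batch has at most $2\alpha n$ corrupted indices. In every lemma, $n/n_*$, $r$ and $1/\alpha$ exceed a constant that is chosen last.

We use standard Gaussian and Bernstein bounds with net arguments \cite{Ver}. We also use the matrix Chernoff bound \cite{Tropp} in this form: a sum $S$ of independent positive semidefinite matrices of size at most $r^2$ and norm at most $\beta$ satisfies $\|S\|\le C(\|\E S\|+\beta\log r)$ whp.

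Given a level $s_0$, an index is \emph{good} if it is uncorrupted and $s_i\le s_0$. To \emph{downweight} weights $u_i\in[0,1]$ by scores $f_i\ge0$ is to multiply $u_i$ by $1-f_i/f_{\max}$, where $f_{\max}$ is the largest score of an index with positive weight. This sets one more weight to zero. If the good indices carry at most half of $\sum_iu_if_i$, they lose no more weight than the others.

\begin{lemma}
\label{lem:moments}
Fix $R,\xi>0$. Let $y(\cdot)$ be a map into $\mathbb R^r$ such that $y(x^\circ)=sA_kz+e$, where $A_k$ is not random, $\|A_k\|\le R$, and the random vector $e$ satisfies $|e|\le R$. Let $\psi$ be a real function with $|\psi|\le1$. From one batch we can estimate $\E[\psi(x^\circ)\,y(x^\circ)y(x^\circ)^\top]$ whp to within $\xi$ in operator norm.
\end{lemma}
\begin{proof}
Write $y_i=y(x_i)$. Let $s_0$ be large, put $\delta=s_0^{-\nu}$, and assume $\alpha\le\delta$. In this proof $C$ does not depend on $s_0$, while $C_1,C_2$ may. Since $\mathbb P(s>s_0)\le C\delta$, whp at most $C\delta n$ indices are not good. Whp all distinct good indices satisfy
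\begin{equation}
|y_i|^2\le C_1r,\qquad|y_i^\top y_j|\le C_1\sqrt{r\log r}.
\label{eq:coh}
\end{equation}
We construct weights $u_i\in[0,1]$ that vanish when $|y_i|^2>C_1r$ and satisfy
\begin{equation}
\sum_{i\ \rm good}(1-u_i)\le C\delta n,\qquad
\Big\|\frac1n\sum_{i\ \rm corrupted}u_iy_iy_i^\top\Big\|\le\frac\xi5 .
\label{eq:weights}
\end{equation}
Start from the indicator of $|y_i|^2\le C_1r$.

\emph{The case $\alpha=\alpha_r$.} While two retained points violate the second inequality in \eqref{eq:coh}, delete both. Each deleted pair contains an index that is not good, which gives the first bound in \eqref{eq:weights}. Gershgorin's theorem, applied to the Gram matrix of the retained corrupted points, bounds the norm in \eqref{eq:weights} by $C_1r/n+2\alpha C_1\sqrt{r\log r}$. This is at most $\xi/5$ for large $r$.

\emph{The case $\alpha>\alpha_r$.} Let $\mathcal E$ range over the linear functionals on quartic forms in $v\in\mathbb R^r$ that are nonnegative on squares of quadratic forms and satisfy $\mathcal E|v|^4=1$. We claim that whp, for all $\mathcal E$,
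\begin{equation}
\frac1n\sum_{i\ \rm good}\mathcal E(y_i^\top v)^4\le H:=C_2\Big(1+\frac{r^2\log r}{n}\Big).
\label{eq:cert}
\end{equation}
Factor $\mathcal E[(v\otimes v)(v\otimes v)^\top]=\sum_l\mathrm{vec}(B_l)\mathrm{vec}(B_l)^\top$ with symmetric matrices $B_l$. Then $\mathcal E(y^\top v)^4=\sum_l(y^\top B_ly)^2$ and $\sum_l\|B_l\|_F^2=1$. Hence $\mathcal E(e^\top v)^4\le R^4$ and $\sum_l\|A_k^\top B_lA_k\|_F^2\le R^4$. Also $\sum_l(\tr A_k^\top B_lA_k)^2=\mathcal E|A_k^\top v|^4\le R^4$, because $R^4|v|^4-|A_k^\top v|^4$ is a sum of squares.

The vector $\mathrm{vec}(zz^\top-I)$ has covariance at most $2I$. Its squared norm is at most $Cr^2$ when $|z|^2\le2r$, which holds whp for the whole batch. The matrix Chernoff bound therefore gives, for all symmetric $B$,
\[
\sum_i(z_i^\top Bz_i)^2\le C(n+r^2\log r)\|B\|_F^2+2n(\tr B)^2 .
\]
Apply this to each $A_k^\top B_lA_k$. Since $8g^4+8h^4-(g+h)^4$ is a sum of squares for linear forms $g,h$, we obtain \eqref{eq:cert}.

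Maximizing $n^{-1}\sum_iu_i\mathcal E(y_i^\top v)^4$ over $\mathcal E$ is a semidefinite program. Solve it to additive error $H$. If the value found is at least $2H$, downweight by the scores $\mathcal E(y_i^\top v)^4$ and repeat. By \eqref{eq:cert}, the first bound in \eqref{eq:weights} is maintained. After at most $n$ steps, $n^{-1}\sum_iu_i(y_i^\top v)^4\le3H$ for every unit vector $v$. By the Cauchy--Schwarz inequality, the norm in \eqref{eq:weights} is at most $\sqrt{6\alpha H}$. This is at most $\xi/5$, since $\alpha$ is small and $n$ is a large multiple of $\alpha r^2\log r$.

\emph{The estimate.} We output $n^{-1}\sum_iu_i\psi(x_i)y_iy_i^\top$. Its error has five parts.
\begin{enumerate}
\item The corrupted indices contribute at most $\xi/5$.
\item The part of the target expectation with $s>s_0$ has norm at most $2R^2\E[s^2+1;s>s_0]\le Cs_0^{2-\nu}$.
\item The retained uncorrupted points with $s_i>s_0$ have squared norm at most $C_1r$. By the matrix Chernoff bound they contribute at most $C(s_0^{2-\nu}+C_1r\log r/n)$.
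\item The unweighted clean terms with $s_i\le s_0$ have subexponential quadratic forms. Their average deviates from its mean by at most $Cs_0^2\sqrt{r/n}$.
\item Among these clean terms, a total weight of at most $C\delta n$ is missing. A union bound over subsets shows that $\|\sum_{i\in S}z_iz_i^\top\|\le C(n\delta\log(1/\delta)+r)$ for all $S$ of that size. The missing terms thus contribute at most $Cs_0^2(\delta\log(1/\delta)+r/n)$.
\end{enumerate}
As $\nu>2$, we can choose first $s_0$ and then $n/n_*$ so that each part is at most $\xi/5$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
In Lemmas~\ref{lem:coarse}--\ref{lem:round} we assume $(\mathcal A.1)$, $(\mathcal A.2)$ and $W\preceq I$. Then $\Psi_k\preceq I/\tau$. Each lemma uses a bounded number of batches and holds whp. The first follows the subspace filter of \cite{SIFT}.

\begin{lemma}
\label{lem:coarse}
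We can find a subspace $V_0$ of dimension $d_0=4\bar K$ with $\dist(\mu_k,V_0)\le C$ for all $k$.
\end{lemma}
\begin{proof}
Choose $s_0$ with $\mathbb P(s>s_0)\le\tau/16$, and let $\alpha\le\tau/16$. Whp at most $\tau n/4$ indices are not good, and each cluster has at least $3\tau n/4$ good indices. Whp the good noise vectors $e_i=x_i-\mu_{k_i}$ satisfy $n^{-1}\sum e_ie_i^\top\preceq\sigma^2I$ with $\sigma^2=2s_0^2$.

Start with unit weights. Let $\Sigma=n^{-1}\sum_iu_ix_ix_i^\top$ have leading eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_0}$, with eigenvectors $v_l$ spanning $V_0$. Stop if $\lambda_{d_0}\le4\sigma^2$. Otherwise downweight by $f_i=\sum_{l\le d_0}(v_l^\top x_i)^2/\lambda_l$ and repeat.

We have $n^{-1}\sum_iu_if_i=d_0$. Let $\Sigma_g$ be the part of $\Sigma$ that comes from good indices. Their share of this sum equals the sum of the eigenvalues of $\Sigma_g$ relative to $\Sigma$ on $V_0$. These eigenvalues lie in $[0,1]$. If $v\in V_0$ is orthogonal to all centroids, then $v^\top\Sigma_gv\le\sigma^2|v|^2\le v^\top\Sigma v/4$. So at most $K$ of them exceed $1/4$, and the good share is at most $K+d_0/4\le d_0/2$.

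At the end, every cluster therefore retains good weight at least $\tau n/2$. For a unit vector $v\perp V_0$, summing $(v^\top\mu_k)^2\le2(v^\top x_i)^2+2(v^\top e_i)^2$ over that cluster gives $\frac\tau2(v^\top\mu_k)^2\le10\sigma^2$.
\end{proof}

\begin{lemma}
\label{lem:fine}
For every fixed $\xi>0$ we can find a subspace $V\supseteq V_0$ of dimension at most $C$ with $\dist(\mu_k,V)\le\xi$ for all $k$.
\end{lemma}
\begin{proof}
Let $y=\Pi_{V_0}^\perp x^\circ=m_k+sA_kz$. Here $|m_k|$ and $\|A_k\|$ are at most a constant $R$ that does not depend on $\xi$, so Lemma~\ref{lem:moments} applies. Put $t_k=\|A_k\|_F^2$ and
\[
\eta=\tau\xi^2/8,\qquad J=2\bar K,\qquad\omega_j=2\nu j/\eta,\qquad\phi_*=\min_{1\le j\le J}|\phi(\ii\omega_j)|\in(0,1].
\]
Call cluster $k$ \emph{wide} if $t_k\ge t_*$, and \emph{narrow} otherwise. The constant $t_*$ is chosen next.

\emph{Wide clusters.} The variable $|A_kz|^2/t_k$ has mean one and variance at most $2R^2/t_k$. Hence $|y|^2/(t_ks^2)\to1$ in probability as $t_*\to\infty$, uniformly over wide clusters and $r$. For a fixed $q\in(1,\nu/2)$, the moments $\E|v^\top y|^{2q}$ are bounded uniformly over unit vectors $v$. By H\"older's inequality we can choose $t_*$ so that replacing $|y|^{-2\ii\omega_j}$ by $(w/t_k)^{\ii\omega_j}$ changes $\E[|y|^{-2\ii\omega_j}yy^\top|k]$ by at most $\eta\phi_*/4$, for all $j\le J$. In \eqref{eq:identity} with $p=\ii\omega_j$, the scatter coefficient has modulus at most $\eta/4$. Since $\sum_k\tau_kA_kA_k^\top\preceq I$, we get
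\begin{equation}
\Big\|\frac{\E[|y|^{-2\ii\omega_j}yy^\top;\,k\text{ wide}]}{\phi(\ii\omega_j)}-\sum_{k\ \rm wide}\tau_kt_k^{-\ii\omega_j}m_km_k^\top\Big\|\le\frac\eta2 .
\label{eq:wide}
\end{equation}

\emph{Narrow clusters.} Let $\zeta=\eta\phi_*/16$. For narrow clusters $\E[|y|^{2q}|k]$ is bounded by a constant. Choose a constant $\rho$ with $\E[|y|^2;|y|>\rho,\ k\text{ narrow}]\le\zeta$. Estimate $\E[yy^\top;|y|\le\rho]$ to within $\zeta$ by Lemma~\ref{lem:moments}. Let $V_1$ be spanned by the eigenvectors of the estimate with eigenvalue above $2\zeta$. The target has trace at most $\rho^2$, so $\dim V_1\le\rho^2/\zeta$ by Weyl's inequality. For unit $v\perp V_1$,
\begin{equation}
\E[(v^\top y)^2;\,k\text{ narrow}]\le4\zeta .
\label{eq:narrow}
\end{equation}
In particular $\tau_k(v^\top m_k)^2\le4\zeta\le\tau\xi^2$ for every narrow cluster.

\emph{The subspace.} Let $\Pi=\Pi_{V_0+V_1}^\perp$. Apply Lemma~\ref{lem:moments} to real and imaginary parts to estimate $\Pi\,\E[|y|^{-2\ii\omega_j}yy^\top]\,\Pi/\phi(\ii\omega_j)$ to within $\eta/4$. By \eqref{eq:wide} and \eqref{eq:narrow}, the estimate $\hat Z_j$ is within $\eta$ of
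\[
Z_j=\sum_{k\ \rm wide}\tau_ke^{\ii j\vartheta_k}\,\Pi m_km_k^\top\Pi,\qquad\vartheta_k=-\omega_1\log t_k .
\]
The real and imaginary parts of $Z_j$ are symmetric and have rank at most $K$. Those of $\hat Z_j$ therefore have at most $K$ eigenvalues of modulus above $\eta$. Let $V$ be spanned by $V_0$, $V_1$ and all the corresponding eigenvectors for $j\le J$. For unit $v\perp V$ we then have $|v^\top Z_jv|\le3\eta$.

Put $\beta_k=\tau_k(v^\top m_k)^2$, and let $k^*$ maximize $\beta_k$ over the wide clusters, if there are any. Nonnegativity of the Fej\'er kernel shows that
\[
F(\vartheta)=\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\cos j\vartheta\ge-\frac12,\qquad F(0)=\frac J2 .
\]
Therefore
\[
\frac{3\eta J}2\ge\sum_{j=1}^J\Big(1-\frac j{J+1}\Big)\operatorname{Re}\big(e^{-\ii j\vartheta_{k^*}}v^\top Z_jv\big)
=\sum_{k\ \rm wide}\beta_kF(\vartheta_k-\vartheta_{k^*})\ge\frac{J-K}2\beta_{k^*}\ge\frac J4\beta_{k^*}.
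\]
So $\beta_k\le6\eta\le\tau\xi^2$ for every wide cluster as well. Since $v^\top\mu_k=v^\top m_k$, the lemma follows.
\end{proof}

For a subspace $V$, let $G_V$ be the distribution that gives mass $\tau_k$ to $(\Pi_V\mu_k,\Pi_V\Psi_k\Pi_V)$. Call two distributions of such parameter pairs \emph{$\xi$-close} if they can be coupled so that, with probability at least $1-\xi$, both entries differ by at most $\xi$ in norm.

\begin{lemma}
\label{lem:fit}
Fix $d$ and $\xi>0$. For a given subspace $V$ of dimension at most $d$, we can find $\hat G$ that has at most $\bar K$ atoms, has scatter entries at most $I/\tau$, and is $\xi$-close to $G_V$.
\end{lemma}
\begin{proof}
Let $\mathcal G$ be the set of distributions with at most $\bar K$ atoms $(\mu,\Psi)$, where $\mu\in V$ and $0\preceq\Psi\preceq I/\tau$ on $V$. Let $f_G$ be the density of $\mu+s\Psi^{1/2}z+g$, where $(\mu,\Psi)\sim G$ and $g$ is an independent standard Gaussian vector in $V$.

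First, $f_G$ determines $G$, also for finitely supported measures of smaller total mass. Gaussian convolution is injective, so we may drop $g$. Project onto a direction that keeps all the atoms in question distinct. Components of scale zero are then point masses. A component with location $m$ and scale $\sigma>0$ has a density proportional to $((x-m)^2+\nu\sigma^2)^{-(\nu+1)/2}$. Its analytic continuation blows up exactly at $m\pm\ii\sigma\sqrt\nu$. Distinct components are thus linearly independent.

Next, there is $\epsilon_0>0$ such that $G,G'\in\mathcal G$ are $\xi$-close whenever $\int|f_G-f_{G'}|\le\epsilon_0$. Otherwise take a sequence of counterexamples whose $L_1$ distance tends to zero. Pass to a subsequence along which all weights and scatter entries converge, and every difference of two of the at most $2\bar K$ locations converges or tends to infinity. Locations with convergent differences form groups. Translate one group to a neighborhood of the origin. The other groups escape to infinity, so the two limiting mixtures of this group have the same density, and hence the same mixing measure. This holds for every group, so the pairs are eventually $\xi$-close. This is a contradiction.

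Finally, add independent copies of $g$ to the projected observations. Every cluster gives mass at least $c$ to the unit lattice cube that contains its projected centroid. One batch thus yields at most $C$ cubes that cover all projected centroids. Fine grids on these cubes, on the scatter entries and on the weights give a list of at most $C$ elements of $\mathcal G$. One of them has $L_1$ error at most $\epsilon_0/6$. On a second batch, apply the minimum distance estimator of \cite[Ch.~6]{DL}. Its $L_1$ error is at most three times the best error in the list plus four times the largest empirical deviation over the sets $\{f_G>f_{G'}\}$, with $G,G'$ in the list. That deviation is whp at most $2\alpha+C\sqrt{\log r/n}\le\epsilon_0/8$.
\end{proof}

\begin{lemma}
\label{lem:round}
For every fixed $\xi>0$ we can find a symmetric $\hat W$ with $\|\hat W-W\|\le\xi$.
\end{lemma}
\begin{proof}
We first make the centroids bounded. Let $v_1,\dots,v_{d_0}$ be an orthonormal basis of $V_0$, let $\ell$ be a large constant, and put $L=16\bar K\ell$. Divide the circle $\mathbb R/L\mathbb Z$ into $4\bar K$ arcs of length $4\ell$. For each $l$, choose the arc that contains the fewest values $v_l^\top x_i$ of a batch, and let $c_l$ be its midpoint. This arc contains at most $\tau n/4$ values. Whp at least $\tau n/2$ values lie less than $\ell$ from each $v_l^\top\mu_k$. So every $v_l^\top\mu_k$ is more than $\ell$ away from $c_l+L\mathbb Z$. Define
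\[
y(x)=\Pi_{V_0}^\perp x+\sum_{l\le d_0}\big((v_l^\top x-c_l)\bmod L\big)\,v_l,\qquad m_k=y(\mu_k).
\]
Then $|m_k|\le C\ell$ and $m_k-\mu_k\in V_0$. In this paragraph and the next, $C$ does not depend on $\ell$ or $\xi$.

Write $e=x^\circ-\mu_k$. We have $y(x^\circ)=m_k+e$ outside the event $\mathcal B=\{\max_l|v_l^\top e|\ge\ell\}$, whose probability is at most $C\ell^{-\nu}$. With $\kappa=\nu/(\nu-2)$ and $B=\sum_k\tau_km_km_k^\top$, it follows that
\[
\big\|\E[y(x^\circ)y(x^\circ)^\top]-B-\kappa W\big\|\le C\ell^{2-\nu}+C\sup_{|v|=1}\E[(v^\top e)^2;\mathcal B].
\]
By H\"older's inequality the right side tends to zero as $\ell\to\infty$, uniformly in $r$. Fix $\ell$ so that it is at most $\xi/8$.

The map $y$ satisfies the hypothesis of Lemma~\ref{lem:moments} with $A_k=\Pi_{V_0}^\perp\Psi_k^{1/2}$. We thus obtain $\hat T$ with $\|\hat T-B-\kappa W\|\le\xi/4$. Now apply Lemma~\ref{lem:fine} with an accuracy $\xi'$ so small that
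\[
\|B-\Pi_VB\Pi_V\|\le2\xi'\max_k|m_k|\le\xi/4 .
\]
Apply Lemma~\ref{lem:fit} on $V$ with an accuracy so small that the mean $\hat W_V$ of the scatter entry under $\hat G$ is within $\xi/4$ of $\Pi_VW\Pi_V$. Then
\[
\hat W=\kappa^{-1}(\hat T-\Pi_V\hat T\Pi_V)+\hat W_V
\]
has error at most $\xi/2+\xi/4+\xi/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose $W\preceq M$. After multiplication by $M^{-1/2}$, the clean data form a $t_\nu$ mixture with pooled scatter at most $I$. By Lemma~\ref{lem:round}, the matrix $M'=M^{1/2}(\hat W+\xi I)M^{1/2}$ satisfies
\begin{equation}
W\preceq M'\preceq W+2\xi M .
\label{eq:contract}
\end{equation}
Take $\xi=\epsilon/8$ and start from $e^bI\preceq e^{2b}W$. After $j$ rounds,
\[
W\preceq M\preceq\big((1-\epsilon/4)^{-1}+8^{-j}e^{2b}\big)W .
\]
For $j=\lceil b+\log(2/\epsilon)\rceil$ this proves (i).

For (ii), whiten by the final $M$, so that $W\preceq I\preceq2W$. Apply Lemmas~\ref{lem:fine} and~\ref{lem:fit} with $\xi=\min(\Delta/20,\tau/4,\epsilon/6)$. The projected centroids are at least $\Delta/\sqrt2-2\xi>12\xi$ apart. Call an atom of $\hat G$ \emph{heavy} if the locations within $2\xi$ of its location carry mass at least $\tau/2$. By $\xi$-closeness, each projected centroid has a heavy atom within $\xi$, and each heavy atom is within $3\xi$ of a projected centroid. Linking heavy atoms at distance at most $6\xi$ therefore gives exactly $K$ groups.

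Let $\hat\mu_k$ be the location of any atom in the $k$th group. Then $|\hat\mu_k-\mu_k|_W\le4\sqrt2\,\xi\le\epsilon$. The mass $\hat\tau_k$ of the locations within $4\xi$ of $\hat\mu_k$ differs from $\tau_k$ by at most $\xi$. In total we used $Cb\le Cr$ batches, so the failure probability is at most $Cr^{-3}\le1/r$.
\end{proof}

\section{Proof of Corollary~\ref{cor:clean}}
\label{app:cor}
It suffices to find $W$ up to a constant factor. We can then whiten and apply Theorem~\ref{thm:main} with constant $b$.

Let $T=W+\sum_k\tau_k(\mu_k-\bar\mu)(\mu_k-\bar\mu)^\top$, where $\bar\mu=\sum_k\tau_k\mu_k$. Let $\hat T$ be the sample covariance of a batch. Since $\E\tr(T^{-1}\hat T)\le Cr$, Markov's inequality gives $\hat T\preceq Cr^5T$ whp. By the uniform law of large numbers for half-spaces, whp for all $v$ and $k$, a constant fraction of the points of cluster $k$ satisfy $v^\top(x-\mu_k)\ge\sqrt{v^\top\Psi_kv}$. The same holds with $-v$ in place of $v$, so $\hat T\succeq c\Psi_k$. A constant multiple $M_0$ of $\hat T$ therefore satisfies $W\preceq M_0\preceq r^6T$.

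Run $O(\log r)$ rounds of \eqref{eq:contract} with $\xi=1/8$, starting from $M_0$. This gives $W\preceq M\preceq2W+r^{-60}M_0$. If $M\succeq2r^{-60}M_0$, then $M\preceq4W$ and we stop.

Otherwise an eigendecomposition gives $v$ with $v^\top Mv<2r^{-60}v^\top M_0v$. For the analysis, scale $v$ so that $v^\top Tv=1$. Then $v^\top Wv\le2r^{-54}$, so the values $v^\top\mu_k$ have range at least $1$ and contain a gap of length at least $\tau$. By Chebyshev's inequality, whp all remaining observations project within $r^{-10}$ of their centroids. Cut at the midpoint of the largest gap in the projections of a new batch. This divides the clusters into two nonempty sets and whp sorts all remaining observations correctly. On that event the two parts coincide with iid samples from the two submixtures, whose weights are at least $\tau$.

Repeat on both parts. There are at most $2K-1$ calls, each using $O(r\log^2r)$ observations. The sum of the matrices $M$ of the final parts lies between $W$ and $4W/\tau$. \hfill$\square$

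\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
In all constructions $s$ has the law in \eqref{eq:model}, and $x/s=(I-vv^\top)z+\chi v$. Given $s$, the scalar $\chi$ is independent of $z$, and under $\mathcal H_0$ it is standard Gaussian. Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j(s)=\E[h_j(\chi)|s]$ and $a_j=\E c_j(s)^2$. Let $\varrho=v^\top v'$ for independent uniform unit vectors $v,v'$. The moments of $\varrho$ are nonnegative and at most those of $\mathcal N(0,1/r)$.

Given $v$ and the scales, expectations of polynomials under $\mathcal H_1$ are obtained from those under $\mathcal H_0$ by inserting the factor $\prod_n\sum_jc_j(s_n)h_j(v^\top x_n/s_n)$. Keep the terms of total degree at most $D$ and average over $v$. The squared norm of the result under $\mathcal H_0$ is $1+\mathrm{Adv}_D^2$. Since $\E[h_j(v^\top z)h_l(v'^\top z)]$ equals $\varrho^j$ for $j=l$ and zero otherwise,
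\begin{equation}
1+\mathrm{Adv}_D^2=\sum_{j_1+\dots+j_N\le D}\E\varrho^{j_1+\dots+j_N}\prod_na_{j_n}
\le\exp\Big(N\sum_{j=1}^Da_j(D/r)^{j/2}\Big).
\label{eq:ld}
\end{equation}

For (a) and (b), consider two equally weighted clusters with centroids $\pm mv$ and common scatter $I-(1-\eta^2)vv^\top$, where $\eta=m/\Delta$. They satisfy $(\mathcal A.4)$, and $\chi=\pm m/s+\eta g$ with $g$ standard Gaussian.

\emph{Part (a).} Take $m=1/2$. Put $\theta^2=1-\eta^2$, $y=m/(s\theta)$ and $q=\theta^2\varrho$. By Mehler's formula, given $s$, the one-observation likelihood ratios for $v$ and $v'$ have inner product
\[
(1-q^2)^{-1/2}\exp\Big(-\frac{q^2y^2}{1-q^2}\Big)\cosh\Big(\frac{qy^2}{1-q^2}\Big)\le\eta^{-1}e^{y^2/2}.
\]
Here $y^2\le w/3$, and $\E e^{\lambda w}<\infty$ for $\lambda<\nu/2$. The mean over $s$ is thus at most $C$ for all $\varrho$. For $|\varrho|\le1/2$, the left side shows that it is at most $1+C\varrho^2$. So it is always at most $e^{C\varrho^2}$. The second moment of the full likelihood ratio is then at most $\E e^{CN\varrho^2}\le(1-2CN/r)^{-1/2}\le2$ for $N\le cr$. Hence the two hypotheses are within total variation distance $1/2$.

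\emph{Part (b).} Take $m=\sqrt{\alpha/8}$, so that $b=\log(8\Delta^2/\alpha)\le C\log r$. Since $\E w=1$, we have $\mathbb P(m/s>1/2)\le\alpha/2$. On that event, replace $\chi$ by a standard Gaussian variable. Otherwise, with probability $\alpha/2$, replace $\chi$ by $\pm\ell(s)$ with a random sign. Choose $\ell(s)$ so that $\E[\chi^2|s]=1$. This is possible because $m^2/s^2+\eta^2\le1$, and it gives $\ell(s)^2\le2/\alpha$. The distribution has changed by at most $\alpha$ in total variation, and now $c_1=c_2=c_3=0$.

For $0\le\eta\le1$ we have $\sqrt{j!}\,\E h_j(y+\eta g)=\E(y+\ii\sqrt{1-\eta^2}\,g)^j$, and hence $|\E h_j(y+\eta g)|\le(1+|y|)^j$. For $j\ge4$ it follows that
\[
|c_j(s)|\le2^j+\frac\alpha2\big(1+\sqrt{2/\alpha}\big)^j\le\alpha\,(C/\sqrt\alpha)^j,
\]
so $a_j\le\alpha^2(C/\alpha)^j$. When $\alpha^2r\ge CD$, the sum over $j$ in \eqref{eq:ld} is dominated by a geometric series starting at $j=4$. It is at most $CD^2/(\alpha^2r^2)$.

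\emph{Part (c).} Here $\chi$ is an equal mixture of $\mathcal N(0,3/2)$ and $\mathcal N(0,1/2)$. Thus $c_1=c_2=c_3=0$. The other odd coefficients vanish, and $|c_j|\le2^{-j/2}(j-1)!!/\sqrt{j!}\le1$ for even $j$. Eq.~\eqref{eq:ld} gives the claim. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{TMZ} F.~K. Teklehaymanot, M.~Muma, and A.~M. Zoubir, ``Robust Bayesian cluster enumeration based on the $t$ distribution,'' arXiv:1811.12337.
\bibitem{PM} D.~Peel and G.~J. McLachlan, ``Robust mixture modelling using the $t$ distribution,'' \emph{Stat. Comput.}, vol.~10, 2000.
\bibitem{SM} C.~A. Schroth and M.~Muma, ``Robust M-estimation based Bayesian cluster enumeration for real elliptically symmetric distributions,'' arXiv:2005.01404.
\bibitem{DDW} D.~Davis, M.~D\'iaz, and K.~Wang, ``Clustering a mixture of Gaussians with unknown covariance,'' arXiv:2110.01602.
\bibitem{DKS} I.~Diakonikolas, D.~M. Kane, and A.~Stewart, ``Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures,'' in \emph{Proc. FOCS}, 2017.
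\bibitem{DKKLP} I.~Diakonikolas, D.~M. Kane, S.~Karmalkar, J.~C.~H. Lee, and T.~Pittas, ``On learning parallel pancakes with mostly uniform weights,'' arXiv:2504.15251.
\bibitem{ABBKS} P.~Anderson, M.~Bafna, R.-D. Buhai, P.~K. Kothari, and D.~Steurer, ``Dimension reduction via sum-of-squares and improved clustering algorithms for non-spherical mixtures,'' arXiv:2411.12438.
\bibitem{BV} S.~C. Brubaker and S.~S. Vempala, ``Isotropic PCA and affine-invariant clustering,'' arXiv:0804.3575.
\bibitem{KKLZ} A.~Kalavasis, P.~K. Kothari, S.~Li, and M.~Zampetakis, ``Learning mixture models via efficient high-dimensional sparse Fourier transforms,'' arXiv:2601.05157.
\bibitem{TCDO} D.~E. Tyler, F.~Critchley, L.~D\"umbgen, and H.~Oja, ``Invariant co-ordinate selection,'' \emph{J. R. Stat. Soc. B}, vol.~71, 2009.
\bibitem{FZ} L.~Feng and D.~Zhuang, ``Semiparametric elliptical mixture clustering for high-dimensional data,'' arXiv:2605.08995.
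\bibitem{BG} D.~Belomestny and A.~Goldenshluger, ``Nonparametric density estimation from observations with multiplicative measurement errors,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~56, 2020.
\bibitem{VW} S.~Vempala and G.~Wang, ``A spectral algorithm for learning mixture models,'' \emph{J. Comput. Syst. Sci.}, vol.~68, 2004.
\bibitem{DKKLMS} I.~Diakonikolas, G.~Kamath, D.~Kane, J.~Li, A.~Moitra, and A.~Stewart, ``Robust estimators in high dimensions without the computational intractability,'' arXiv:1604.06443.
\bibitem{SIFT} I.~Diakonikolas, D.~M. Kane, D.~Kongsgaard, J.~Li, and K.~Tian, ``List-decodable mean estimation in nearly-PCA time,'' in \emph{Proc. NeurIPS}, 2021.
\bibitem{KSS} P.~K. Kothari, J.~Steinhardt, and D.~Steurer, ``Robust moment estimation and improved clustering via sum of squares,'' in \emph{Proc. STOC}, 2018.
\bibitem{KLSU} G.~Kamath, J.~Li, V.~Singhal, and J.~Ullman, ``Privately learning high-dimensional distributions,'' in \emph{Proc. COLT}, 2019.
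\bibitem{Mont} H.~L. Montgomery, \emph{Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis}. AMS, 1994.
\bibitem{KWB} D.~Kunisky, A.~S. Wein, and A.~S. Bandeira, ``Notes on computational hardness of hypothesis testing: Predictions using the low-degree likelihood ratio,'' arXiv:1907.11636.
\bibitem{MW} C.~Mao and A.~S. Wein, ``Optimal spectral recovery of a planted vector in a subspace,'' arXiv:2105.15081.
\bibitem{DHPT} I.~Diakonikolas, S.~B. Hopkins, A.~Pensia, and S.~Tiegel, ``SoS certificates for sparse singular values and their applications: Robust statistics, subspace distortion, and more,'' in \emph{Proc. STOC}, 2025.
\bibitem{Ver} R.~Vershynin, \emph{High-Dimensional Probability}. Cambridge Univ. Press, 2018.
\bibitem{Tropp} J.~A. Tropp, ``User-friendly tail bounds for sums of random matrices,'' \emph{Found. Comput. Math.}, vol.~12, 2012.
\bibitem{DL} L.~Devroye and G.~Lugosi, \emph{Combinatorial Methods in Density Estimation}. Springer, 2001.
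\end{thebibliography}

\end{document}
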